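# An Arcsine Law for Cure Rate Estimation in the Yakovlev Promotion Time Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a study ends before all susceptible patients have relapsed, the cure rate must be extrapolated. This paper determines how accurately that can be done in the promotion time cure model with a parametric baseline $F$, when the covariate effect is unrestricted, covariates may be missing, and no subject is known to be cured. If follow-up ends at $\tau$, the minimax rate is $n^{-a}$ up to logarithms, where $a=\pi^{-1}\arcsin F(\tau)$. If the Poisson assumption is also dropped, $F(\tau)$ is replaced by $F(\tau)/\{2-F(\tau)\}$. The logarithmic factors are found exactly for a known baseline and for an unknown exponential baseline. The rates are attained by explicit transforms of the Kaplan–Meier curve, and a local polynomial version is optimal for covariate-specific cure rates. For an unknown Weibull baseline, we give confidence sets that are valid at every sample size. They attain the optimal exponent, and shrink at nearly the root-$n$ rate when the customary models hold.

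## 1 Introduction

A cure rate is the limit of a survival curve at infinity, whereas a clinical study stops at a finite time $\tau$. Many cure models bridge this gap with a latent structure. A subject carries $N$ clonogenic cells, whose promotion times are independent with distribution function $F$. The event time $T$ is the smallest of these times, and $T=\infty$ if $N=0$. The population survival function is then
$$S(t)=g(1-F(t)),\qquad g(z)=\sum_{j\ge0}p_jz^j,\quad p_j=P(N=j),\tag{1}$$
and the cure rate is $p_0$. The two-component mixture (TCM) model of Berkson and Gage (1952) takes $N$ to be Bernoulli. The Yakovlev promotion time (YPT) model (Yakovlev and Tsodikov (1996); Chen et al. (1999)) takes $N$ to be Poisson with mean $\theta=\exp(m(X))$, given a covariate $X$. Many other parametric laws for $N$ are in use (Tsodikov et al. (2003); Zeng et al. (2006); Rodrigues et al. (2009)).

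With $F$ unspecified, estimation of $p_0$ rests on sufficient follow-up, $F(\tau)=1$ (Maller and Zhou (1996)); see Hanin and Huang (2014) on identifiability. Lin and Huang (2019) proposed to make $F$ parametric and $m$ nonparametric instead. Their theory has one covariate, with a smooth effect, that accounts for all heterogeneity. It also needs cured subjects to be observed, which is arranged by declaring everyone who survives past a threshold to be cured. They ask about further covariates and about the influence of the threshold.

We study the question behind both requests. Given a parametric baseline and follow-up to time $\tau$, how much can be learned about the cure rate when the heterogeneity is left free? We consider two models.

* **Model I.** Given $\theta=\exp(m(X,Z))$, $N$ is Poisson with mean $\theta$. Here $m$ is any measurable function, $X$ is recorded, and $Z$ collects omitted covariates, if there are any.
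* **Model II.** The law of $N$ is unspecified. This includes Model I and the TCM model.

In both, the best possible error is $n^{-a}$ up to logarithms, where
$$a=\frac{\arcsin\rho}{\pi},\qquad \rho=F(\tau)\ \text{ in Model I},\qquad \rho=\frac{F(\tau)}{2-F(\tau)}\ \text{ in Model II}.\tag{2}$$
Thus any amount of follow-up gives a polynomial rate without a cure threshold. The parameter of $F$ can be estimated with the same exponent, although $g$ is unknown.

Existing treatments of insufficient follow-up use fully parametric models (for example Silva-Resende et al. (2026)) or extreme value approximations that improve as $\tau$ grows (Escobar-Bach and Van Keilegom (2019)). Ishwaran (1996) studied rates for a Weibull parameter under unknown frailty, without a cure fraction. The exponents (2) have antecedents in analysis. For known $F$, Model I calls for extrapolating a completely monotone function. Brown and Grabovsky (2024) found the arcsine exponent for that problem under deterministic errors, and showed that positivity improves stability near particular functions. The exponent of Model II comes from the harmonic measure in Beurling's (1933) solution of the Milloux problem. Our extrapolation formula is of Carleman type (Aizenberg (1993)), and Polyanskiy et al. (2017) used related complex analysis to obtain minimax rates for a functional of a mixing law. The contributions here are the exact statistical rates and the theory for an unknown baseline, where the problem is neither linear nor convex.

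Section 2 constructs the estimators and states Theorems 1–4. Section 3 evaluates the exponents numerically, and Section 4 discusses limitations. The conditions and proofs are in the Appendix.

## 2 Methodology

### 2.1 Estimation

We observe $n$ independent copies of $(Y,\Delta,X)$, where $Y=\min(T,C)$ and $\Delta=I(T<C)$. The censoring time $C\le\tau$ is independent of $(T,X)$, and $F(\tau)<1$. The only restriction on $N$ is that $p_1$ is bounded away from zero. Some such condition is needed to identify $F$, since doubling $N$ and halving an exponential rate leaves (1) unchanged. Let $\hat S$ be the Kaplan–Meier estimator, and let $\|\cdot\|$ be the supremum norm on $[0,\tau]$.

Put $V(z)=1-z$ in Model I and $V(z)=(1-z)/(1+z)$ in Model II, and define $L$ by $L(V(z))=g(z)$. In either model, $L(v)$ is analytic and bounded by 1 on $\operatorname{Re}v>0$. The data concern $L$ on $(0,\rho]$, and the target is $L(1)=p_0$.

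The map $w\mapsto v=\rho/\cosh w$ sends the strip $|\operatorname{Im}w|<\pi/2$ onto this half-plane and identifies $w$ with $-w$. Let $f(w)=L(\rho/\cosh w)$ and $\phi=\arccos\rho=\pi(1/2-a)$. For real $\xi$, let $t(\xi)\in(0,\tau]$ solve $V(1-F(t))=\rho/\cosh\xi$. Then
$$f(\xi)=S(t(\xi)),\qquad f(i\phi)=p_0 .$$
We identify a function $H$ of $t$ with the even function $H(t(\xi))$. With $\chi(w)=\rho^{-1}\cosh(w)\exp(-w^2-\phi^2)$, define
$$\Pi_k[H]=\frac{e^{k\phi}}{\pi}\int_0^\infty\frac{\phi\cos k\xi+\xi\sin k\xi}{\xi^2+\phi^2}\,\chi(\xi)H(t(\xi))\,d\xi,$$
$$D_k[H]=\frac{\partial}{\partial k}\Pi_k[H]=\frac{e^{k\phi}}{\pi}\int_0^\infty\cos(k\xi)\,\chi(\xi)H(t(\xi))\,d\xi .$$
The first lemma shows that $\Pi_k$ recovers the cure rate when $F$ is known. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on Conditions (A).

**Lemma 1.** *Under Conditions (A), for $k\ge1$,*
$$|\Pi_k[S]-p_0|+|D_k[S]|\lesssim k^{-1/2}e^{-\pi ak}.$$

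Now let $F_\gamma(t)=1-e^{-\gamma t}$, the baseline used in the numerical work of Lin and Huang (2019). A change of time scale reduces any family $1-(1-F_0)^\gamma$, with $F_0$ known, to this one. Write $\Pi_k^{\gamma'}$, $D_k^{\gamma'}$, $\phi'$ and $a'$ for the quantities computed from a working value $\gamma'$. A slightly wrong working value creates a branch point at $i\phi$, which makes the extrapolation drift as $k$ changes.

**Lemma 2.** *Assume Conditions (A), and let $\eta=\gamma/\gamma'-1$. There is $\eta_0>0$ such that, for $|\eta|\le\eta_0$ and all large $k$,*
$$D^{\gamma'}_k[S]=d_1\,\eta\,k^{-2-\eta}+O(k^{-1/2}e^{-\pi a'k}),$$
$$\Pi^{\gamma'}_k[S]=p_0-d_2\,\eta\,k^{-1-\eta}+O(k^{-1/2}e^{-\pi a'k}),$$
*where $d_1$ and $d_2$ lie between two positive constants.*

We therefore estimate $\gamma$ by the value at which the drift vanishes. Put
$$k_n=\pi^{-1}\log(n\log n),\qquad r_n=(n\log n)^{-a}(\log n)^{-1/2}.$$
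The algorithm has four steps, of which the first two are skipped if $F$ is known.

1. Choose $(\check\gamma,\check g)$ in the model to minimize $\|g(1-F_\gamma)-\hat S\|$ to within $1/n$.
2. Let $\hat\gamma$ be the zero of $\gamma'\mapsto D^{\gamma'}_{k_n}[\hat S]$ nearest to $\check\gamma$. If there is none, set $\hat\gamma=\check\gamma$.
3. Estimate the cure rate by $\hat p_0=\Pi^{\hat\gamma}_{k_n}[\hat S]$.
4. To estimate $p_0(x)=P(N=0\mid X=x)$, let $l_i$ be the local polynomial weights at $x$, with a uniform kernel and bandwidth $h$ (Fan and Gijbels (1996)). Set
$$\hat S(t\mid x)=\hat S(t)\,\frac{\sum_il_iI(Y_i\ge t)}{n^{-1}\sum_iI(Y_i\ge t)},\qquad \hat p_0(x)=\Pi^{\hat\gamma}_{k_{nh}}[\hat S(\cdot\mid x)],$$
with $0/0=0$.

The cutoff $k_n$ depends only on the sample size.

### 2.2 Asymptotic Properties

Call $\epsilon_n$ the *minimax rate* if two statements hold. First, some estimator has error $O_P(\epsilon_n)$ uniformly over the model. Second, for some $c>0$ and all large $n$, every estimator errs by at least $c\epsilon_n$ with probability at least $1/3$ at some member of the model. Each theorem applies to both models, with $a$ given by (2) at the true baseline.

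**Theorem 1.** *Under Conditions (A) with $F$ known, $\hat p_0-p_0=O_P(r_n)$ uniformly, and $r_n$ is the minimax rate for $p_0$.*

**Theorem 2.** *Under Conditions (A) with an unknown exponential baseline, uniformly,*
$$\hat p_0-p_0=O_P(r_n\log n),\qquad \hat\gamma-\gamma=O_P(r_n\log^2n).$$
*Both rates are minimax, even if $\gamma$ is known to lie within $n^{-a/2}$ of a given interior point of its range.*

Not knowing $\gamma$ thus costs exactly a factor $\log n$ for the cure rate. The lower bounds hold for every censoring law on $[0,\tau]$, known or not. In Model I they hold even when nothing is omitted and $X$ is a single uniform variable, because the smoothness of $m$ is unrestricted.

The next result allows omitted covariates and assumes smoothness only of the cure rate itself.

**Theorem 3.** *Assume Conditions (A), including (A4), with $F$ either known or exponential. If $n^{-1+\iota}\le h\le n^{-\iota}$ for some $\iota>0$, then uniformly*
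$$\hat p_0(x)-p_0(x)=O_P(h^s+r_{nh}).$$
*The choice $h\asymp r_n^{1/(s+a)}$ gives the rate $r_n^{s/(s+a)}$, which is minimax whether or not $\gamma$ is known.*

As $F(\tau)\to1$, the exponent $as/(s+a)$ tends to the usual $s/(2s+1)$, the order obtained by Lin and Huang (2019) with observed cures. If $\gamma$ is unknown, the optimal $h$ may be evaluated at $\hat\gamma$ and rounded to a power of two. With probability tending to one, it then takes one of three deterministic values of the right order.

Finally, consider the Weibull baseline $F_\gamma(t)=1-\exp(-\gamma_1t^{\gamma_2})$. By Lemma 3(a) in the Appendix, there is a constant $c_\alpha$ with $P(\|\hat S-S\|>c_\alpha n^{-1/2})\le\alpha$ throughout the model. Let
$$\mathcal C_n=\big\{(\gamma,g(0)):\ (\gamma,g)\text{ is in the model and }\|g(1-F_\gamma)-\hat S\|\le c_\alpha n^{-1/2}\big\}.$$
Let $d_n$ be the largest distance from the true $(\gamma,p_0)$ to a point of $\mathcal C_n$, with $d_n=0$ if the set is empty.

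**Theorem 4.** *Assume Conditions (A) with an unknown Weibull baseline. Let $0<\alpha<1/2$ and $\iota>0$.*

*(a) For every $n$, $\mathcal C_n$ covers $(\gamma,p_0)$ with probability at least $1-\alpha$, and $d_n=O_P(n^{-a+\iota})$ uniformly.*

*(b) At any fixed law with $Ez^N<\infty$ for all $z>0$, $d_n=O_P(n^{-1/2+\iota})$. If $N$ is bounded, $d_n=O_P(n^{-1/2})$.*

*(c) Suppose that no covariate is recorded, $\theta$ is lognormal, and (A2) holds strictly. At this law, no interval for $p_0$ with coverage $1-\alpha$ over Model I has length $O_P(n^{-a-\iota})$, where $a$ is the exponent of Model I. This is so even if $F$ is known.*

The rates in (a) and (b) also hold for the estimator of Step 1. Part (b) covers the YPT model with bounded $m$, and the TCM model. When either is true, allowing an arbitrary $N$ therefore costs nothing in the exponent. Part (c) shows that one omitted normal covariate with a linear effect already forces the arcsine exponent.

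## 3 Numerical Illustration

Table 1 evaluates (2). The quantity $F(\tau)$ is the probability that a given cell is promoted during the study.

*Table 1. The exponent $a$.*

| $F(\tau)$ | 0.25 | 0.50 | 0.75 | 0.90 | 0.99 |
|---|---|---|---|---|---|
| Model I | 0.080 | 0.167 | 0.270 | 0.356 | 0.455 |
| Model II | 0.046 | 0.108 | 0.205 | 0.305 | 0.437 |

In Model I, follow-up to the median promotion time gives the exponent $1/6$. A desired exponent $a$ requires $F(\tau)\ge\sin\pi a$.

For the kidney transplant data, Lin and Huang (2019) report $\hat\gamma=8.4\times10^{-5}$ per day and a maximum follow-up of 3434 days. These values give $F(\tau)\approx0.25$, the first column of the table. At such follow-up, precise cure rates depend heavily on assumptions about the heterogeneity that age does not explain.

## 4 Discussion

An exponential or Weibull baseline permits estimation of the cure rate at a polynomial rate without observed cures, a smooth covariate effect, or a model for the number of clonogens. The length of follow-up determines the exponent through (2).

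The results assume that the baseline family remains correct beyond $\tau$, which the data cannot check. They also assume that censoring is independent of the covariates. The atom of $C$ at $\tau$ in (A1) is needed only for the exact logarithmic factors. If $\tau$ is merely the right endpoint of $C$, censoring the data slightly earlier gives every exponent below $a$. We have not determined the logarithmic factors for the Weibull family, and we have not examined finite-sample performance by simulation.

## 5 Appendix

**Conditions (A).** Fix $c_0\in(0,1/4]$.

* **(A1)** $C$ is independent of $(T,X)$, $C\le\tau$, and $P(C=\tau)\ge c_0$.
* **(A2)** $p_1\ge c_0$.
* **(A3)** $F$ is continuous and strictly increasing on $[0,\tau]$, with $F(0)=0$ and $F(\tau)<1$. It is either fixed and known, or indexed by $\gamma$ in a fixed compact set with positive coordinates.
* **(A4)** (Theorem 3 only.) $X$ has a density on $[0,1]$ between $c_0$ and $1/c_0$. The function $p_0(\cdot)$ is Hölder of order $s>0$ with a fixed constant. The local polynomial degree is at least $\lceil s\rceil-1$.

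The *mixing law* is the law of $\theta$ in Model I and of $N$ in Model II. The functions $g$, $L$ and $f$ are linear in it, and we write $g_\mu$, $L_\mu$ and $f_\mu$ for a finite signed measure $\mu$. Throughout, $\xi=\operatorname{Re}w$. For $k=k_n$,
$$k^{-1/2}e^{-\pi ak}\asymp \frac{e^{k\phi}}{k\sqrt n}\asymp r_n,\qquad e^{\pi k/2}\asymp\sqrt{nk}.\tag{3}$$

### Proof of Lemma 1

For even $f$,
$$\Pi_k[f]=\frac1{2\pi i}\int_{\mathbb R}\frac{e^{ik(w-i\phi)}}{w-i\phi}\,\chi f\,dw,\qquad D_k[f]=\frac1{2\pi}\int_{\mathbb R}e^{ik(w-i\phi)}\chi f\,dw .$$
Move the contour up towards $\operatorname{Im}w=\pi/2$, where the exponential has modulus $e^{-\pi ak}$. Since $\chi(i\phi)=1$, the first integral acquires the residue $f(i\phi)$. Hence every even analytic $f$ bounded by $M$ in the strip satisfies
$$|\Pi_k[f]-f(i\phi)|+|D_k[f]|\lesssim Me^{-\pi ak}.\tag{4}$$

It remains to gain the factor $k^{-1/2}$. By linearity we may take $g(z)=e^{-\theta(1-z)}$ or $g(z)=z^j$. On $w=\xi+i\pi/2$ we have $v=-i\rho/\sinh\xi$. So $f$ equals $\exp(i\theta\rho/\sinh\xi)$ or $\exp\{2ij\arctan(\rho/\sinh\xi)\}$.

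The remaining integrals have the form $e^{-\pi ak}\int A(\xi)e^{i\Phi(\xi)}d\xi$. Here $A(0)=0$, because $\chi(i\pi/2)=0$, and $A$ and $A'$ have Gaussian decay. The phase $\Phi$ is odd, and
$$\Phi'=k-B\beta(\xi),\qquad \beta(\xi)=\frac{\cosh\xi}{\sinh^2\xi+\sigma^2},\tag{5}$$
with $(B,\sigma)=(\theta\rho,0)$ in Model I and $(2j\rho,\rho)$ in Model II.

For $\xi>0$ we have $-\beta'/\beta\ge\tanh\xi$, since $\sinh^2\xi+\sigma^2\le\cosh^2\xi$. Thus $\Phi'$ is monotone. On the interval where $B\beta\ge k/2$ we have $\Phi''\ge(k/2)\tanh\xi$, and elsewhere $\Phi'\ge k/2$. Van der Corput's lemma bounds the integral of $e^{i\Phi}$ over an interval by a constant times $(\inf|\Phi''|)^{-1/2}$, and also by a constant times $(\inf|\Phi'|)^{-1}$ when $\Phi'$ is monotone (Stein (1993), Chapter VIII). Therefore
$$\Big|\int_\xi^{\xi_1}e^{i\Phi}\Big|\lesssim(k\tanh\xi)^{-1/2},\qquad 0<\xi<\xi_1 .$$
Writing $A(\xi)=\int_0^\xi A'$ and applying Fubini's theorem gives
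$$\Big|\int_0^\infty Ae^{i\Phi}\Big|\lesssim k^{-1/2}\int_0^\infty|A'|(\tanh\xi)^{-1/2}d\xi\lesssim k^{-1/2}.$$
The negative half-line is treated in the same way. ∎

### Proof of Lemma 2

We begin with the Weibull family, which is needed for Theorem 4. Use the coordinates $z=1-F_{\gamma'}(t)$, $v$ and $w$ of the working value, and drop the primes from $\rho$ and $\phi$. With $\ell=-\log z$,
$$1-F_\gamma(t)=z_\eta:=\exp\{-(1+\eta_1)\ell^{1+\eta_2}\},\qquad |\eta|\asymp|\gamma-\gamma'|.$$
In the exponential case $\eta_2=0$, and we write $\eta$ for $\eta_1$. Then $S=f+W$, where $f=g(z)$ and $W=g(z_\eta)-g(z)$. Lemma 1 applies to $f$.

Fix a small $\delta>0$. Let $\Omega$ be the strip $|\operatorname{Im}w|\le\phi+\delta$, with the slits $\pm i[\phi,\phi+\delta]$ removed. On $\Omega$ we have $|v|\asymp e^{-|\xi|}$ and $|\arg v|\le\phi+\delta<\pi/2$. Also $z\notin(-\infty,0]\cup[1,\infty)$, so $z_\eta$ is analytic with principal branches. Put $v_\eta=V(z_\eta)$, and let $\eta$ be small.

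For $|v|$ below a small constant, $v_\eta$ is a positive multiple of $\ell^{1+\eta_2}$ times a factor close to 1. It stays in a fixed sector $|\arg v_\eta|\le\text{const}<\pi/2$. Moreover $|\partial_{\eta_1}\log v_\eta|\lesssim1$ and $|\partial_{\eta_2}\log v_\eta|\lesssim1+|\xi|$.

On the rest of $\Omega$, $|\ell|$ and $\operatorname{Re}\ell$ are bounded below and $|\operatorname{Im}\ell|\le\pi$. There $|\partial_\eta z_\eta|\lesssim(1+|\ell|)^{-2}$, and $v_\eta$ stays in a compact subset of the half-plane.

Since $|L'(v)|\le1/\operatorname{Re}v$, it follows that $W$ is analytic on $\Omega$, with
$$|W|\lesssim|\eta|\,\frac{1+|\xi|}{(1+|\ell|)^2},\qquad\text{and}\qquad |v_\eta-v|\lesssim|\eta||v|\ \text{ if }\eta_2=0.\tag{6}$$

At the point $i(\phi+y)$ of the upper slit, $z=-\lambda(y)$, where $\lambda(y)=c_1y(1+O(y))$ and $c_1\asymp1$. We take $\delta$ small enough that $\lambda\le1/2$. On the right edge of the slit, $\ell=\log(1/\lambda)-i\pi$. Let $J(y)$ be the imaginary part of $W$ on that edge. The values on the left edge are the complex conjugates.

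Let $A$ be analytic for $\phi/2\le\operatorname{Im}w\le\phi+\delta$, with Gaussian decay, and let $j\in\{0,1\}$. Push the contour to the top of $\Omega$, around the slit. By (6), a shrinking circle at the tip contributes nothing. Hence
$$\int_{\operatorname{Im}w=\phi/2}\frac{e^{ik(w-i\phi)}}{(w-i\phi)^j}AW\,dw=-2\int_0^\delta\frac{e^{-ky}}{(iy)^j}A(i\phi+iy)J(y)\,dy+O(|\eta|e^{-\delta k}).\tag{7}$$
By (6), $\int_0^\delta|J(y)|y^{-1}dy\lesssim|\eta|$. Taking $A=\chi$ gives, without using (A2),
$$|\Pi_k[W]|\lesssim|\eta|.\tag{8}$$

In the exponential case,
$$J=\sum_jp_j\lambda^{(1+\eta)j}\sin\{\pi(1+\eta)j\}=-p_1\sin(\pi\eta)\lambda^{1+\eta}+O(|\eta|\lambda^{2+2\eta}).\tag{9}$$
Substitute this in (7), and use (A2). As $k\to\infty$, uniformly in $|\eta|\le\eta_0$,
$$\begin{aligned}D_k[W]&\sim \pi^{-1}\sin(\pi\eta)\,p_1c_1^{1+\eta}\,\Gamma(2+\eta)\,k^{-2-\eta},\\ \Pi_k[W]&\sim-\pi^{-1}\sin(\pi\eta)\,p_1c_1^{1+\eta}\,\Gamma(1+\eta)\,k^{-1-\eta}.\end{aligned}\tag{10}$$
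This proves the lemma. The same calculation applies with $\chi$ replaced by any weight $A$ in (7) that has $A(i\phi)=1$. ∎

### Two auxiliary lemmas

**Lemma 3.** *Under Conditions (A), for $k\ge1$:*

*(a) $E\|\hat S-S\|^2\lesssim1/n$.*

*(b) At the true baseline, $\Pi_k[\hat S-S]$ and $D_k[\hat S-S]$ are $O_P(e^{k\phi}/(k\sqrt n))$.*

*(c) For the exponential family and bounded $H$, the derivatives of $\Pi_k^{\gamma'}[H]$ and $D_k^{\gamma'}[H]$ in $\gamma'$ are $O(ke^{k\phi'}\|H\|)$, locally uniformly in $\gamma'>0$.*

*(d) For the Weibull family, if two sequences of members of the model satisfy $\|S_n-\tilde S_n\|\to0$, then $\gamma_n-\tilde\gamma_n\to0$.*

*Proof.* We have $S(\tau)\ge p_1(1-F(\tau))\gtrsim1$, so $P(Y=\tau)\gtrsim1$. Let $R(t)$ be the number at risk. Outside the exponentially unlikely event $R(\tau)=0$, we have $\hat S-S=-S\mathcal M$. Here $\mathcal M$ is a martingale whose predictable variation is at most $S(\tau)^{-2}\int_0^\tau I(R>0)R^{-1}\,d(-\log S)$ (Fleming and Harrington (1991), Section 3.2). This has expectation $O(1/n)$, and Doob's inequality gives (a).

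Let $K(\xi)$ be the kernel of $\Pi_k$ or $D_k$. Integration by parts gives
$$\sup_\xi\Big|\int_0^\xi K\Big|\lesssim e^{k\phi}/k.\tag{11}$$
By Fubini's theorem, $\int KS\mathcal M\,d\xi=\int_0^\tau B\,d\mathcal M$, where $B(u)=\int_{t(\xi)\ge u}KS\,d\xi$. Since $S$ is monotone, $|B|\lesssim e^{k\phi}/k$. This gives (b).

For (c), change variables from $\xi$ to $t$. We have $\sinh^2(\xi/2)=q(t,\gamma')(\tau-t)/t$, where $q$ is smooth and positive for $t\in[0,\tau]$. Thus $\partial_{\gamma'}\xi=\tanh(\xi/2)\,\partial_{\gamma'}\log q$. Also $|\partial_t\xi|=\coth\xi\cdot\partial_tv/v$, where $v/t$ and $\partial_tv$ are smooth and positive. So $\partial_{\gamma'}\xi$ and $\partial_{\gamma'}\log|\partial_t\xi|$ are bounded. The $\gamma'$-derivative of $K(\xi)|\partial_t\xi|$ therefore has $L^1(dt)$ norm $O(ke^{k\phi'})$.

For (d), pass to a subsequence along which both parameters converge, and both generating functions converge locally uniformly in the unit disc. The limits satisfy $g(1-F_\gamma(t))=\tilde g(1-F_{\tilde\gamma}(t))$ on $(0,\tau]$, and hence for all $t>0$ by analyticity. Letting $t\to\infty$ gives $p_0=\tilde p_0$ and
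$$\frac{1-F_\gamma(t)}{1-F_{\tilde\gamma}(t)}\to\frac{\tilde p_1}{p_1}\in(0,\infty).$$
For Weibull laws this forces $\gamma=\tilde\gamma$. ∎

The next lemma serves the lower bounds. Put $k=k_n$ and $\epsilon=c/(k\sqrt n)$, where $c>0$ will be small. We identify a signed measure with its density $\mu(\theta)$, taken with respect to Lebesgue measure in Model I and counting measure in Model II. Define
$$\|\mu\|_*=\|\mu\|_1+k^{-1/2}\|\theta\mu\|_2,\qquad \|Q\|_e^2=\int Q(\xi)^2e^{|\xi|}d\xi .$$

**Lemma 4.** *Let $Q\ge0$ be bounded, with $\|Q\|_e<\infty$.*

*(a) Let $\psi$ be even, entire and real on $\mathbb R$, and let it tend to zero as $|\xi|\to\infty$, uniformly in the closed strip. Suppose that on $\operatorname{Im}w=\pi/2$,*
$$|\psi|\lesssim\epsilon e^{\pi k/2}|\tanh\xi|\,Q,\qquad|\psi'|\lesssim k\epsilon e^{\pi k/2}Q .$$
*Then $\psi=f_\mu$ for a unique real $\mu$. This measure has total mass zero, and $\|\mu\|_*\lesssim c\|Q\|_e$.*

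*(b) Let two members of the model, one of them with baseline $F$, have survival functions that differ by $e(\xi)$ at $t(\xi)$. If $|e'|\lesssim k\epsilon|\tanh\xi|\,Q$, then the laws of $(Y_i,\Delta_i)_{i\le n}$ differ by $O(c\|Q\|_e)$ in total variation.*

*Proof.* (a) Being even, $\psi$ defines a bounded analytic function $U$. In Model I we regard $U$ as a function of $v$ on the half-plane, and in Model II as a function of $z$ on the unit disc. It is continuous up to the boundary. In Model I, $U(v)=O(1/|v|)$ at infinity, because $\psi(i\pi/2)=0$. Thus $U$ lies in the Hardy space $H^2$. By the Paley–Wiener theorem, or by Taylor expansion, it is the transform of a real $\mu\in L^2$.

The line $\operatorname{Im}w=\pi/2$ parametrizes the boundary with speed proportional to the function $\beta$ of (5), and $1/\cosh\xi\le\beta\le\cosh\xi/\sinh^2\xi$. Plancherel's identity and (3) give
$$\|\mu\|_2^2\asymp\int|\psi|^2\beta\,d\xi\lesssim \frac{c^2}{k}\|Q\|_e^2,\qquad \|\theta\mu\|_2^2\asymp\int|\psi'|^2\beta^{-1}d\xi\lesssim c^2k\|Q\|_e^2 .$$
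Splitting at $\theta=k$, the Cauchy–Schwarz inequality gives $\|\mu\|_1\lesssim k^{1/2}\|\mu\|_2+k^{-1/2}\|\theta\mu\|_2$. The total mass is $\lim_{\xi\to\infty}\psi(\xi)=0$.

(b) Censoring can only reduce the distance, so consider $\min(T,\tau)$ on the $v$ scale. Under the member with baseline $F$, its density on $(0,\rho)$ is at least $p_1/2$, and its atom $S(\tau)$ is bounded below. Since $e(\infty)=0$, the chi-square divergence for one observation is at most a constant times
$$\int_0^\rho\Big(\frac{de}{dv}\Big)^2dv=\int_0^\infty e'(\xi)^2\,\frac{\cosh^2\xi}{\rho\sinh\xi}\,d\xi\lesssim\frac{c^2}{n}\|Q\|_e^2 .$$
Pinsker's inequality completes the proof. ∎

Below, $\nu_0$ is the uniform law on $[1,2]$ in Model I and the unit mass at 1 in Model II. It has $p_1>0.32$.

### Proof of Theorem 1

The upper bound follows from Lemma 1, Lemma 3(b) and (3).

For the lower bound take
$$\psi(w)=\epsilon\,w^2\chi(w)\cos kw.\tag{12}$$
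Lemma 4(a) applies with $Q=e^{-\xi^2/2}$ and gives $\mu$ with $\|\mu\|_1\lesssim c$. For small $c$,
$$G_0=(1-\|\mu\|_1)\nu_0+|\mu|,\qquad G_1=G_0+\mu$$
are mixing laws with $p_1>1/4$. Their survival functions differ by $\psi$, so by Lemma 4(b) the two samples are within $1/4$ in total variation. Their cure rates differ by $|\psi(i\phi)|=\epsilon\phi^2\cosh k\phi\asymp cr_n$. Taking $X$ independent of $T$, Le Cam's two-point bound gives an error probability of at least $3/8$.

Suppose next that $X$ is uniform and that no covariate may be omitted in Model I. Let $\theta(\cdot)$ be constant on each of $B$ equal intervals, with values drawn independently from $G_j$. The resulting law of the data is within $n^2/B$, in total variation, of the law just considered. As $B\to\infty$, $p_0$ and $p_1$ converge in probability to their values under $G_j$. So the bound persists. This reduction applies equally to Theorem 2. ∎

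### Proof of Theorem 2

*Upper bound.* By Lemma 3(a) and (d), $\check\gamma$ is uniformly consistent. Let $k=k_n$, and let $a_*>0$ be a lower bound for $a'$ over all working values with $|\eta|\le\eta_0$. Uniformly over these values,
$$|D_k^{\gamma'}[\hat S-S]|\lesssim e^{k\phi'}\|\hat S-S\|=O_P(kn^{-a_*}).$$
By Lemma 2, with probability tending to one, $D_k^{\gamma'}[\hat S]$ has the sign of $\eta$ whenever $n^{-a_*/2}\le|\eta|\le\eta_0$. It is continuous in $\gamma'$. So it has a zero in the window $|\eta|<n^{-a_*/2}$, and $\hat\gamma$ lies in this window.

Throughout the window, $k^\eta\to1$ and $k(\phi'-\phi)\to0$. By Lemma 3(b) and (c), $D_k^{\gamma'}[\hat S-S]$ and $\Pi_k^{\gamma'}[\hat S-S]$ are $O_P(r_n)$ uniformly there. Put $\hat\eta=\gamma/\hat\gamma-1$. The first expansion in Lemma 2 gives $\hat\eta=O_P(k^2r_n)$. The second then gives $\hat p_0-p_0=O_P(|\hat\eta|/k+r_n)=O_P(kr_n)$.

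*Lower bound.* Fix an interior point $\gamma_0$ and use its coordinates. Set
$$\eta=\epsilon k^2e^{k\phi}\asymp ck^2r_n,\qquad \gamma_1=(1+\eta)\gamma_0 .$$
For a signed measure $\nu$ with $\|\nu\|_*<\infty$, let $W=g_\nu(z^{1+\eta})-g_\nu(z)$. We show that this change of baseline can be imitated by a change of mixing law.

*Step 1: bounds on $W$.* By (9), $|J(y)|\lesssim\eta y\|\nu\|_1$. By (6), the segment from $v$ to $v_\eta$ has real part at least a constant times $|v|$. Put $u=e^{-|\xi|}$. In both models, for some $c_2>0$,
$$|W|\lesssim\eta u\int\theta|\nu(\theta)|e^{-c_2\theta u}d\theta\quad\text{on }\Omega,$$
where the integral is a sum in Model II. Hilbert's inequality states that the kernel $1/(\theta+\theta')$ is bounded on $L^2(0,\infty)$ and on $\ell^2(\{1,2,\dots\})$. It gives
$$\int|W(\xi+i\phi+i\delta)|^2e^{|\xi|}d\xi\lesssim\eta^2\int_0^1\Big(\int\theta|\nu|e^{-c_2\theta u}d\theta\Big)^2du\lesssim\eta^2\|\theta\nu\|_2^2.\tag{13}$$
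Also $W\to0$ as $|\xi|\to\infty$, because $L_\nu$ is continuous at zero.

*Step 2: an entire approximation to $W$.* Let $b(w)=w^2\cosh w$. For $0<y_0<\phi$, consider
$$\frac{b(w)}{2\pi i}\int_{\operatorname{Im}w'=y_0}\frac{\exp\{ik(w'-w)-(w'-w)^2\}}{(w'-w)\,b(w')}\,W(w')\,dw' .$$
Call this $E^-(w)$ if $w$ lies below the line, and $E^+(w)$ if $w$ lies above it. Then $E^-$ is analytic for $\operatorname{Im}w<\phi$, and $E^+$ is analytic for $\operatorname{Im}w>0$. By the residue theorem, $E^+-E^-=W$ on the overlap. Hence
$$\psi(w)=W(w)+E^-(w)+E^-(-w)$$
extends to an even entire function, equal to $E^+(w)+E^-(-w)$ in the upper half-plane.

The function $\psi$ is real on $\mathbb R$, since $\overline{E^-(\xi)}=E^-(-\xi)$. It tends to zero as $|\xi|\to\infty$, uniformly in the closed strip. To see this, take $y_0=\phi/4$ or $3\phi/4$, whichever is farther from $\operatorname{Im}w$.

For $w$ with $\operatorname{Im}w\in\{0,\pm\pi/2\}$, move the contour to the top of $\Omega$, around the slit. No pole is crossed, and the new contour stays a fixed distance from $w$. The slit produces the factor $\int_0^\delta e^{-k(\phi+y)}\eta y\,dy\le\epsilon$. The horizontal part produces the factor $e^{-k(\phi+\delta)}=\epsilon k^2e^{-\delta k}/\eta$. Define the even function
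$$Q(\xi)=\|\nu\|_1e^{-\xi^2/2}+\frac{k^2e^{-\delta k}}{\eta}\int e^{-(\xi-\xi')^2/2}\,|W(\xi'+i\phi+i\delta)|\,d\xi' .$$
Since $b$ vanishes at $0$ and at $\pm i\pi/2$, on the three lines we obtain
$$|E^\pm|\lesssim\epsilon e^{k\operatorname{Im}w}|\tanh\xi|\,Q,\qquad |(E^\pm)'|\lesssim k\epsilon e^{k\operatorname{Im}w}Q .$$
On the real line, the second bound also carries the factor $|\tanh\xi|$, because the zero of $b$ at the origin is double. By (13) and Young's inequality, $\|Q\|_e\lesssim\|\nu\|_*$.

Thus $\psi$ satisfies Lemma 4(a), and $\psi-W$ satisfies the bound in Lemma 4(b). Write $\psi=f_{\mathcal T\nu}$. The map $\mathcal T$ is linear, $\mathcal T\nu$ has mass zero, and $\|\mathcal T\nu\|_*\lesssim c\|\nu\|_*$.

*Step 3: positivity.* Define $\nu_{j+1}=|\mathcal T\nu_j|$ for $j\ge0$. For small $c$, the series $\sum_j\nu_j$ converges in $\|\cdot\|_*$ and has mass $B=1+O(c)$. Put
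$$G_1=B^{-1}\sum_{j\ge0}\nu_j,\qquad G_0=G_1+\mathcal TG_1 .$$
We have $|\mathcal TG_1|\le B^{-1}\sum_{j\ge1}\nu_j$. So both are probability laws that dominate $\nu_0/B$, and both have $p_1>1/4$. Moreover $\|G_1\|_*\lesssim1$.

*Step 4: separation.* Take $\nu=G_1$. The survival functions of $(\gamma_0,G_0)$ and $(\gamma_1,G_1)$ differ by $\psi-W$. By Lemma 4(b), the two samples are within $1/4$ in total variation for small $c$. The baseline parameters differ by $\gamma_0\eta\asymp ck^2r_n$.

The cure rates differ by $\psi(i\phi)=E^+(i\phi)+E^-(-i\phi)$. The second term is $O(\epsilon)=o(\eta/k)$, by the contour used in Step 2. The first is $(2\pi i)^{-1}$ times the integral (7), with $j=1$ and
$$A(w)=e^{-(w-i\phi)^2}b(i\phi)/b(w).$$
By (10), its modulus is of order $\eta/k\asymp ckr_n$. Le Cam's bound gives both assertions. ∎

### Proof of Theorem 3

With probability tending to one, the weights reproduce polynomials of the chosen degree, $\sum|l_i|\lesssim1$, and $\sum l_i^2\lesssim1/(nh)$. Let $k=k_{nh}$, and put
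$$\bar S(t)=\sum_il_iS(t\mid X_i),\qquad \tilde S(t)=\sum_i\frac{l_iI(Y_i\ge t)}{P(C\ge t)} .$$
The proof of Lemma 1 does not use (A2), so it applies to each $S(\cdot\mid X_i)$. Hence $\Pi_k[\bar S]=p_0(x)+O(h^s+r_{nh})$.

Given the covariates, $\tilde S$ has mean $\bar S$. The functions $I(Y_i\ge t)/P(C\ge t)$ are uniformly bounded and have uniformly bounded variation. So (11) gives $\Pi_k[\tilde S-\bar S]=O_P(r_{nh})$. By Lemma 3(a) and the Dvoretzky–Kiefer–Wolfowitz inequality, $\|\hat S(\cdot\mid x)-\tilde S\|=O_P(n^{-1/2})$. This contributes $O_P(e^{k\phi}n^{-1/2})=o_P(r_{nh})$, which proves the upper bound for known $F$.

If $\gamma$ is estimated, Theorem 2 gives $\hat\eta=O_P(r_n\log^2n)=o_P(r_{nh})$. By Lemma 1 and (8), the expansion of $\Pi_k[\bar S]$ still holds at $\hat\gamma$. Symmetrization and Doob's inequality give $\|\tilde S-\bar S\|=O_P((nh)^{-1/2})$. By Lemma 3(c), the stochastic term therefore changes by $O_P(|\hat\eta|k^2r_{nh})=o_P(r_{nh})$. Since $r_{nh}\asymp h^{-a}r_n$, the stated bandwidth balances the two terms.

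For the lower bound, take that bandwidth and a uniform $X$. Construct $G_0$ and $\mu$ as in Theorem 1, with $nh$ in place of $n$. Let $B$ be smooth and supported on $[-1,1]$, with $0\le B\le B(0)=1$. Compare the conditional mixing laws $G_0$ and $G_0+B((X-x)/h)\mu$. Both satisfy (A4) for small $c$, because $r_{nh}\asymp h^s$. By the proof of Lemma 4(b), the chi-square divergence for one observation is $O(h\cdot c^2/(nh))=O(c^2/n)$. The cure rates at $x$ differ by a quantity of order $cr_{nh}$, and Le Cam's bound applies. ∎

### Proof of Theorem 4

Coverage follows from the choice of $c_\alpha$. Denote the truth by $(\gamma^*,g^*)$ and use its coordinates. Let $(\gamma,g)$ be another member of the model with $\|S-S^*\|\le\varepsilon\le1$. Write $S=f+W$, as in the proof of Lemma 2. Let $M$ be any bound for $|f-f^*|$ in the strip, and put $R=1+M/\varepsilon$. We prove that, for each $0<\iota<\delta$,
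$$|\gamma-\gamma^*|+|p_0-p_0^*|\lesssim\varepsilon R^{1-2a+2\iota}.\tag{14}$$
Constants may now depend on $\iota$. By Lemma 3(d), it is enough to treat small $\eta$.

*Step 1: the drift cannot be small over a whole range of $k$.* We claim that, for all small $\eta\neq0$ and all $\kappa$ above some $\kappa_0$,
$$\max_{\kappa\le k\le(1+\iota)\kappa}|D_k[W]|\ge|\eta|e^{-\iota\kappa}.\tag{15}$$
Otherwise there is a sequence of counterexamples with $\eta\to0$ and $\kappa\to\infty$. Along a subsequence, $\gamma^*$ converges, $\eta/|\eta|\to(e_1,e_2)$, and $g\to g_\infty$ locally uniformly in the disc, with $g_\infty'(0)\ge c_0$. Put
$$H(k)=|\eta|^{-1}\int_0^\delta e^{-ky}\chi(i\phi+iy)J(y)\,dy .$$
By (6), $H$ is uniformly bounded on $\operatorname{Re}k\ge0$. By (7), it is $O(e^{-\iota\kappa})$ on $[\kappa,(1+\iota)\kappa]$.

The harmonic measure of this segment in the half-plane, at a point $k\in(0,\kappa)$, is at least $c_3k/\kappa$ for some $c_3>0$. This follows from scaling and Hopf's lemma. The two-constants theorem therefore gives $|H(k)|\lesssim e^{-c_3\iota k}$ on $(0,\kappa)$.

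By dominated convergence, the same bound holds for all $k>0$ when $J/|\eta|$ is replaced by its limit
$$J_\infty=g_\infty'(-\lambda)\,\lambda\operatorname{Im}\{\ell(e_1+e_2\log\ell)\},\qquad\ell=\log(1/\lambda)-i\pi .$$
As $y\downarrow0$, the imaginary part equals $-\pi\{e_1+e_2(\log|\ell|+1+o(1))\}$. So $J_\infty$ has one strict sign on some interval $(0,y_0)$, and $\chi$ is positive there. The limiting Laplace transform then cannot decay exponentially. This contradiction proves (15).

*Step 2: proof of (14) and (a).* On the real line, $|f-f^*+W|\le\varepsilon$. Hence (4) and (8) give, for every $k\ge 0$,
$$|D_k[W]|\lesssim\varepsilon e^{k\phi}+Me^{-\pi ak},\qquad |p_0-p_0^*|\lesssim\varepsilon e^{k\phi}+Me^{-\pi ak}+|\eta| .$$
Take $\kappa=\kappa_0+(2/\pi)\log R$ in (15). Since $2\phi/\pi=1-2a$, we obtain (14). Every point of $\mathcal C_n$, and also the estimator of Step 1 of the algorithm, satisfies $\|S-S^*\|\le\varepsilon$ for a common $\varepsilon=O_P(n^{-1/2})$. Taking $M=2$ proves (a).

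*Step 3: proof of (b).* It suffices to treat Model II, whose confidence set is the larger. Constants may depend on the true law. Take $M=\sum_j|p_j-p_j^*|$.

By (6), $|g-g^*|\le\varepsilon'$ on a fixed subinterval of $(0,1)$, where $\varepsilon'\asymp\varepsilon+|\eta|$. By the two-constants theorem, there is $c_4\in(0,1)$ such that $|g-g^*|\le(\varepsilon')^{c_4}(M+\varepsilon')^{1-c_4}$ on $|z|\le1/2$. Both coefficient sequences are probability vectors. So for every integer $j_0\ge0$, Cauchy's estimate gives
$$M=2\sum_j(p_j^*-p_j)_+\le2^{j_0+2}(\varepsilon')^{c_4}(M+\varepsilon')^{1-c_4}+2P^*(N>j_0).$$
It follows that
$$M\lesssim2^{j_0/c_4}\varepsilon'+P^*(N>j_0).$$

Let $j_0$ be the least integer with $P^*(N>j_0)\le\varepsilon$. Then $R\lesssim2^{j_0/c_4}(1+|\eta|/\varepsilon)$. By (14) with $2\iota\le a$, the last factor is $O(R^{1-a})$. Therefore $R\lesssim2^{j_0/(c_4a)}$.

If $N$ has all exponential moments, then $j_0=o(\log(1/\varepsilon))$. If $N$ is bounded, so is $j_0$. Since the right side of (14) is at most $\varepsilon R$, both assertions follow.

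*Step 4: proof of (c).* Let $G_0$ be the lognormal law, and fix a small $u>0$. Construct $\tilde\mu$ from (12), with $\rho+u$ in place of $\rho$. Define $\mu$ by
$$L_\mu(v)=L_{\tilde\mu}(v+u)\int_1^2e^{-\theta v}d\theta .$$
Its density vanishes on $(0,1)$ and is $O(ce^{-u\theta})$. So $|\mu|\le G_0/2$ for small $c$. Also $L_\mu(0)=O(\epsilon)$. Thus
$$G_1=(1-L_\mu(0))\,G_0+\mu$$
is a mixing law that satisfies (A2).

The integral in the proof of Lemma 4(b) is $O(c^2/n)$ for $L_{\tilde\mu}$ on $(0,\rho+u)$, and $L_{\tilde\mu}=O(\epsilon)$ there. The same bound therefore holds for $L_{G_1}-L_{G_0}$ on $(0,\rho)$, so the two samples are within $O(c)$ in total variation.

The cure rates differ by a quantity of order $\epsilon e^{k\phi_u}$, where $\phi_u=\arccos\{(\rho+u)/(1+u)\}$. Since $\phi_u\to\phi$ as $u\to0$, this exceeds $n^{-a-\iota/2}$ for small $u$ and large $n$. Under $G_0$, a valid interval contains both cure rates with probability at least $1-2\alpha-O(c)$, which is positive for small $c$. ∎
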